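# LOCAL EXTREMES, REPEATED RUNS AND COARSENING

Claude

*Autonomous unpublished manuscript*

The run method of Davies and Kovac controls the number of local extremes of a regression function, but its bounds converge only at the rate $\log\log n/\log n$. We ask what happens when the method is applied to its own output with run lengths $1,2,\ldots,\rho$, each run problem being solved by the recursive median. Assume a Lipschitz regression function, equally spaced design points and i.i.d. errors with a positive continuous density near their median zero. Then a suitable $\rho$ gives the uniform rate
$$\big((\log n)^{\log_2 3}/n\big)^{\lambda/(1+\lambda)},\qquad \lambda=0.3993\ldots,$$
and for a tent function no choice of $\rho$ does better. The number $\lambda$ is the coarsening exponent which Bray and Derrida obtained by a nonrigorous scaling argument. The rate follows from two-sided bounds for the response of the procedure to biased coin tossing. Well-separated blocks of up to $\rho/2$ outliers are withstood. For piecewise strictly monotone functions the number and locations of the local extremes are recovered if $\rho/n$ tends to zero slowly enough.

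Section 1 states the question and reviews previous work. Section 2 describes the procedure and its behavior on test beds. A comparison with other methods follows in Section 3 and a conclusion in Section 4. The proofs are in Section 5.

## 1. Introduction.

### 1.1. *Runs and repetition.*

A sequence $g(1),\ldots,g(n)$ satisfies the *run condition* of length $\rho$ for data $y(1),\ldots,y(n)$ if no $\rho+1$ consecutive residuals $y(i)-g(i)$ are all positive or all negative. A zero residual thus ends a run. A local extreme of $g$ is a maximal interval of constancy, containing neither $1$ nor $n$, whose two neighboring values are both smaller or both larger. The *run problem* of Davies and Kovac (2001) asks for a sequence which satisfies the run condition with as few local extremes as possible.

Davies and Kovac treat their two procedures differently. The tube of the taut string is adjusted in many small steps, whereas the run problem is solved once, with $\rho$ close to $\log_2 n$. A much larger $\rho$ is of no use, because noise contains no such runs and the condition ceases to constrain the fit. But after one application the *output* has longer runs than the data, and a larger $\rho$ becomes meaningful. This suggests the following question.

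THE REPEATED RUN PROBLEM. Solve the run problem with run length $1$, treat the solution as data and solve it with run length $2$, and continue up to run length $\rho$. Does the result converge to the regression function, and how fast?

Convergence is not evident, since the observations are never consulted after the first step and errors may accumulate.

### 1.2. *Test beds.*

We use the test bed
$$Y(i)=f(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad 1\le i\le n. \tag{1.1}$$
Throughout, $f$ is Lipschitz on $[0,1]$. The $\varepsilon_i$ are i.i.d. with median zero and have a positive continuous density in a neighborhood of zero. No moments are required.

The answer involves two exponents. The first is $\kappa=\log2/\log3$, the dimension of the Cantor set. The second is the solution $\lambda\in(0,1)$ of
$$\int_0^\infty\big(e^{-\gamma}-2te^{-t}\cosh E_1(t)\big)\,t^{\lambda-2}\,dt=0,\qquad E_1(t)=\int_t^\infty\frac{e^{-s}}{s}\,ds, \tag{1.2}$$
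where $\gamma$ is Euler's constant. We show that the solution is unique and lies in $(0.39,0.42)$. An integration by parts turns (1.2) into the condition $B=0$ in equation (21) of Bray and Derrida (1995), who computed $\lambda=0.3993835\ldots$. The rate of convergence turns out to be
$$\Delta_n=\left(\frac{(\log n)^{1/\kappa}}{n}\right)^{\lambda/(1+\lambda)},\qquad \frac{\lambda}{1+\lambda}\approx0.2854. \tag{1.3}$$

### 1.3. *Previous work.*

The logarithmic rate for a single application is Theorem 3 of Davies and Kovac (2001). Apart from the treatment of the ends, our solution of the run problem is the recursive median of Nodes and Gallagher (1982). Its reduction to signs is the threshold decomposition of Fitch, Coyle and Gallagher (1984).

Cascades of such filters are known in signal processing as sieves [Bangham (1993)], so the algorithm itself is not new. Yli-Harja, Bangham, Harvey and Aldridge (1999) argued from experiments that a single recursive median is an unreliable estimator of location but is useful within the cascade. Anguelov, Butler, Rohwer and Wild (2010) give a recursion for the output distribution of the related LULU cascades. Arias-Castro and Donoho (2009) obtain rates for one and two stages of the ordinary running median. We know of no previous rate of convergence for a sieve.

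On signs the procedure is a lattice version of the coarsening model in which the shortest interval merges with its neighbors [Nagai and Kawasaki (1986); Bray, Derrida and Godrèche (1994)]. When the two signs are symmetric, a hyperbolic tangent linearizes this model. Gallay and Mielke (2003) used this linearization to prove convergence results, and we use it in Section 5.3. Regression requires the asymmetric case. Bray and Derrida (1995) predicted that a small bias grows with exponent $\lambda$, by assuming a scaling form and linearizing about it. For a related continuum model, Balister, Bollobás, Lee and Narayanan (2019) determine which sign prevails under various initial laws.

Theorem 2 below proves the predicted growth for the lattice model started from coin tossing. It also covers the range in which linearization is no longer valid, and this is where $\kappa$ enters. The proof adapts a device from the theory of delay equations [Driver, Sasser and Slater (1973)]. Its division into a nearly symmetric range and a finite-size criterion is modeled on near-critical percolation [Kesten (1987)].

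## 2. The repeated run method.

### 2.1. *General description.*

For $1\le\rho<n$ and $1\le j\le n-\rho$ put
$$\Pi_j(x)=\operatorname{median}\Big\{\min_{j\le i\le j+\rho}y(i),\ x,\ \max_{j\le i\le j+\rho}y(i)\Big\}.$$
Start from $g(0)=\Pi_1\circ\cdots\circ\Pi_{n-\rho}(y(n))$ and set
$$g(j)=\Pi_j(g(j-1)),\qquad 1\le j\le n-\rho, \tag{2.1}$$
with $g(j)=g(n-\rho)$ for larger $j$. The fit moves only when $\rho+1$ consecutive observations force it to. On monotone stretches, and up to a shift of $\rho$ places, this is the recursion which Davies and Kovac call stretching to the right. We write $M_\rho y=(g(1),\ldots,g(n))$ and call $M_\rho$ a *pass*. The repeated run method is
$$S_\rho=M_\rho\circ\cdots\circ M_2\circ M_1 .$$

Each pass is composed of minima and maxima. It is therefore monotone in $y$ and commutes with nondecreasing transformations of the values. It also commutes with $y\mapsto-y$. Thresholding at each level reduces it to the following rule for sequences of signs.

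THE SIGN RULE. Call a run *long* if its length exceeds $\rho$. Each site receives the sign of the last long run starting at or before it. Sites before the first long run receive the sign of that run. If there is no long run, all sites receive the sign at $n$.

Long runs keep their sign, and every run of the output is long. The rule also applies to sequences on $\mathbb Z$ which have arbitrarily long constant stretches arbitrarily far to the left. All infinite sequences below have this property, almost surely when they are random.

THEOREM 1. *For any data and* $1\le\rho<n$ *the following hold.*

(a) $M_\rho y$ *solves the run problem with run length* $\rho$.

(b) *If* $S_\rho y$ *has a local maximum with value* $x$, *then at least* $(\rho+1)^\kappa$ *observations in that interval are greater than or equal to* $x$.

The exponent in (b) is attained by outliers arranged as a Cantor set; see the construction in Section 5.5.

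### 2.2. *Behavior on test beds.*

Consider independent signs on $\mathbb Z$, each positive with probability $(1+\delta)/2$. Let $\pi(\rho,\delta)$ be the probability that $S_\rho$ gives a specified site the negative sign.

THEOREM 2. *There are absolute constants* $c,C>0$ *such that, for all* $\rho\ge1$ *and* $0<\delta\le1/2$:

(a) $\quad c\min\{1,\delta\rho^\lambda\}\le\tfrac12-\pi(\rho,\delta)\le C\min\{1,\delta\rho^\lambda\}$;

(b) $\quad c\exp\big(-C(\delta\rho^\lambda)^{\kappa/\lambda}\big)\le\pi(\rho,\delta)\le C\exp\big(-c(\delta\rho^\lambda)^{\kappa/\lambda}\big)$.

For continuous i.i.d. noise, $\pi(\rho,\delta)$ is the probability that the output is at most the $(1-\delta)/2$-quantile of the noise. The errors of (1.1) are thus reduced to the exact order $\rho^{-\lambda}$. On the quantile scale the tails have exponent $\kappa/\lambda\approx1.58$ instead of the Gaussian exponent $2$.

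THEOREM 3. *On the test bed* (1.1) *there is a constant* $K$, *depending only on* $f$ *and the error distribution, with the following property. With probability tending to one, simultaneously for all* $\rho$ *with* $Kn\Delta_n\le\rho\le n/2$:

(a) $\max_i|S_\rho Y(i)-f(t_i)|\le K\rho/n$.

(b) $|S_\rho Y(i)-f(t_i)|\le K\Delta_n$ *whenever* $[t_i-2\rho/n,\,t_i+2\rho/n]$ *is a subinterval of* $[0,1]$ *on which* $f$ *is monotone.*

(c) *The bound in* (a) *persists if the observations are changed arbitrarily on blocks of length at most* $\rho/2$, *provided at least* $2\rho$ *unchanged observations separate the blocks from each other and from the ends.*

The choice $\rho=\lceil Kn\Delta_n\rceil$ gives the uniform rate $\Delta_n$. By (b), a larger $\rho$ retains this rate except near the extremes and the ends.

Suppose next that points $0<t_1^e<\cdots<t_k^e<1$ divide $[0,1]$ into closed pieces on which $f$ is strictly monotone, in alternating directions. Let $\omega(h)$ be the minimum of $|f(t+h)-f(t)|$ over $t$ and $t+h$ in a common piece.

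THEOREM 4. *Consider* (1.1) *with such an* $f$. *If* $\rho_n/n\to0$ *and* $\omega(\rho_n/n)/\Delta_n\to\infty$, *then with probability tending to one* $S_{\rho_n}Y$ *has exactly* $k$ *local extremes, and the* $j$*th of them contains the site* $\lfloor nt_j^e\rfloor$.

If $\omega(h)\ge ch^2$, as is the case for nondegenerate smooth extremes with $f'\neq0$ elsewhere, it suffices that $\Delta_n^{1/2}\ll\rho_n/n\ll1$.

Neither the power of $n$ nor the power of $\log n$ in the uniform rate can be improved, even if $\rho$ is chosen with knowledge of the data and of $f$.

THEOREM 5. *Consider* (1.1) *with* $f(t)=\max\{0,\frac14-|t-\frac34|\}$. *There is a* $c>0$, *depending on the error distribution, such that*
$$\lim_{n\to\infty}\mathbf P\Big(\min_{1\le\rho<n}\ \max_i|S_\rho Y(i)-f(t_i)|\ge c\Delta_n\Big)=1 .$$

## 3. Comparison with other methods.

Repetition changes the rate of the run method from logarithmic to polynomial. It also increases the length of the tolerated blocks of outliers from about $\log_2n$ to the order $n\Delta_n$, roughly $n^{0.71}$, without affecting that rate.

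The rate remains slower than $(\log n/n)^{1/3}$, which the taut string attains under the assumptions of Davies and Kovac (2001, Theorem 6). For robust versions of the string see Dümbgen and Kovac (2009). The loss has a simple informal explanation. When positive runs of lengths $\ell$ and $\ell'$ absorb a negative run of length $s$, the excess of positive signs is $\ell-s+\ell'$. The next pass sees only the length $\ell+s+\ell'$, so contrary evidence is counted as support. This is why the exponent $\lambda$ is below the value $1/2$ for a sample median, and why Cantor sets are effective.

## 4. Conclusion.

The logarithmic rate of the run method is a consequence of applying it only once. Repetition gives the rate (1.3), which is exact, and retains control of the local extremes. The results concern the particular solution (2.1) and the run lengths $1,2,\ldots,\rho$. We have not proved a limit law for the rescaled error, nor that this sequence of run lengths is the best one.

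## 5. Proofs.

In Sections 5.1–5.5, $c$ and $C$ are positive absolute constants which may change from line to line. A subscript indicates dependence on a parameter. *Stage* $r$ is the state after the passes $M_1,\ldots,M_{r-1}$, so all runs at stage $r$ have length at least $r$.

### 5.1. *Segments and the proof of Theorem* 1.

Given the initial signs, call a finite interval $I$ a *positive segment of order* $r$ if it is entirely positive at stage $r$ when all initial signs on $\mathbb Z\setminus I$ are made negative. We refer to this as padding. Being a positive segment is an increasing event which depends only on the signs in $I$. Negative segments are defined symmetrically.

LEMMA 1. *The following hold on* $\mathbb Z$ *and on* $\{1,\ldots,n\}$, *and also with the signs interchanged.*

(a) *If sites* $i-1$ *and* $i$ *have opposite signs at stage* $s+1$, *they had those same signs at stage* $s$, *when a run of length greater than* $s$ *started at* $i$.

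(b) *A positive segment of order* $r$ *is positive at stage* $r$, *whatever the other signs.*

(c) *A positive run at stage* $r$ *with a negative neighbor on each side is a positive segment of order* $r$.

(d) *If* $I$ *contains no positive segment of order* $r$ *and is flanked by two negative segments of order* $r$, *then the union of the three intervals is a negative segment of order* $r$.

PROOF. Part (a) is immediate from the sign rule. On $\mathbb Z$, (b) follows from monotonicity. For the finite case, take a sequence which is negative outside $\{1,\ldots,n\}$. A site made positive by a pass on $\mathbb Z$ is also made positive by the finite pass, because the last long run starting at or before it is the same. Induction over the passes and monotonicity give (b).

Call $[i,j]$ *shielded* if, for every $s<r$, site $i-1$ is negative at stage $s+1$ and sites $j+1,\ldots,j+s+1$ are negative at stage $s$. By (2.1), a shielded interval evolves up to stage $r$ exactly as under negative padding. The run in (c) is shielded by (a), which proves (c).

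In (d), apply (a) to each flank under its own positive padding. By monotonicity the negative signs so obtained are present in any surroundings, so $I$ is shielded. By (c) it is entirely negative at stage $r$, and by (b) so are the flanks. □

By (b) and (c), a negatively padded interval has both end sites positive at stage $r$ if and only if it is a concatenation of segments of order $r$ with signs $+,-,\ldots,-,+$. The decomposition is unique, as the segments are its runs. The sign rule then gives:

$(*)$ *An interval is a positive segment of order* $r+1$ *if and only if it has such a decomposition in which the first segment is longer than* $r$ *and all negative segments have length* $r$.

We also need
$$(\ell+s+\ell')^\kappa\le\ell^\kappa+\ell'^\kappa,\qquad 0\le s\le\min\{\ell,\ell'\}. \tag{5.1}$$
Indeed, for $\ell\ge\ell'$ the difference $(\ell+2\ell')^\kappa-\ell^\kappa$ decreases in $\ell$, and it equals $\ell'^\kappa$ at $\ell=\ell'$.

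*Proof of Theorem* 1. Let $g=M_\rho y$. On any window of $\rho+1$ sites, $g$ is at least the minimum of $y$ over the window, because long runs keep their sign. The residual where this minimum is attained is not positive. Similarly some residual is not negative, so the run condition holds.

Suppose $g$ has $k\ge1$ local extremes. Together with the first and last intervals of constancy they form $k+2$ alternating maxima and minima. A maximum with value $x$ is a run of $\{g\ge x\}$, and so contains a window on which $y\ge x$. Any sequence satisfying the run condition is at least $x$ somewhere in this window. Minima are treated likewise. The sequence therefore has a strictly alternating subsequence of length $k+2$, and hence at least $k$ local extremes. This proves (a).

By $(*)$, (5.1) and induction on the order, a positive segment of length $\ell$ contains at least $\ell^\kappa$ initially positive signs. Part (b) follows from Lemma 1(c) at the level $x$. □

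### 5.2. *Generating functions.*

Let the initial signs be independent, positive with probability $p=(1+\delta)/2$ and negative with probability $q=1-p$, where $0\le\delta\le1/2$. A superscript $0$ refers to $\delta=0$. We write $A[\ell]$ for the coefficient of $z^\ell$ in a power series $A$.

Let $A_r[\ell]$ and $B_r[\ell]$ be the probabilities that $[1,\ell]$ is a positive, respectively negative, segment of order $r$. They vanish for $\ell<r$ and are otherwise at least $p^\ell$ and $q^\ell$. Put
$$a_r=A_r[r],\quad b_r=B_r[r],\quad d_r=a_r-b_r,\quad \alpha=a_rz^r,\quad\beta=b_rz^r .$$
We have $A_1=pz/(1-pz)$ and $B_1=qz/(1-qz)$. By $(*)$,
$$A_{r+1}=\frac{A_r-\alpha}{1-\beta A_r},\qquad B_{r+1}=\frac{B_r-\beta}{1-\alpha B_r}, \tag{5.2}$$
and consequently
$$1-A_{r+1}B_{r+1}=\frac{(1-A_rB_r)(1-\alpha\beta)}{(1-\beta A_r)(1-\alpha B_r)}.$$
By induction, $A_r$ and $B_r$ have radius of convergence greater than one and $A_r(1)B_r(1)=1$. The induction uses $b_rA_r(1)=b_r/B_r(1)<1$ and its counterpart for $a_r$.

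Define
$$X_r^+=\frac{A_r}{1-A_rB_r},\qquad X_r^-=\frac{B_r}{1-A_rB_r},\qquad V_r=\frac{A_rB_r}{1-A_rB_r}.$$
Then $X_r^+[N]$ is the probability that $[1,N]$, padded negatively, has both ends positive at stage $r$. This is an increasing event, so
$$X_r^-[N]\le X_r^0[N]\le X_r^+[N]. \tag{5.3}$$
From (5.2),
$$(1-\alpha\beta)X^+_{r+1}=X_r^+-\alpha(1+2V_r)+\alpha^2X_r^-,$$
$$(1-\alpha\beta)V_{r+1}=V_r-\alpha X_r^--\beta X_r^++\alpha\beta(1+V_r).$$
These and the symmetric formula for $X^-_{r+1}$ yield
$$X^+_{r+1}=X^+_r-\alpha(1+V_r+V_{r+1}),\qquad X^-_{r+1}=X^-_r-\beta(1+V_r+V_{r+1}), \tag{5.4}$$
$$V_{r+1}=V_r-\alpha X_r^--\beta X^+_{r+1}. \tag{5.5}$$
The two equations in (5.4) contain the same factor. Together with the next lemma, this replaces an explicit solution in the asymmetric case.

LEMMA 2. $V_r[N]$ *is nondecreasing in* $N$, *and* $X_r^\pm[N]$ *is nonincreasing for* $N\ge r$.

PROOF. For $r=1$ we have $V_1=pqz^2/(1-z)$ and $X_1^+=pz(1-qz)/(1-z)$, and symmetrically for $X_1^-$. Assume the claim for $r$. The coefficients of $V_{r+1}$ vanish below $2r+2$. Let $N\ge2r+2$ and suppose they are nondecreasing up to $N-1$. By (5.4), $X^+_{r+1}[j]$ is nonincreasing for $r+1\le j\le N-r$. Hence (5.5) gives $V_{r+1}[N]\ge V_{r+1}[N-1]$. This proves the claim for $V_{r+1}$, and (5.4) gives it for $X^\pm_{r+1}$. □

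Thus
$$\nu_r=(1-z)V_r,\qquad w_r=z^r(\nu_r+\nu_{r+1})$$
have nonnegative coefficients. The first nonzero coefficient of $w_r$ is $w_r[3r]=a_rb_r$.

Sum (5.4) over $r$ and multiply by $1-z$. This shows that $a$, $b$ and $d$ all solve
$$u_N=u_{N-1}-\sum_{r<N}u_rw_r[N],\qquad N\ge3, \tag{5.6}$$
with $a_1=p$, $a_2=p^2$, $b_1=q$ and $b_2=q^2$. If $u$ satisfies (5.6) at $N$, the ratio $\chi=u/b$ satisfies
$$b_N(\chi_N-\chi_{N-1})=\sum_{r<N}b_rw_r[N]\,(\chi_{N-1}-\chi_r). \tag{5.7}$$
A ratio which is initially nondecreasing therefore remains so. In particular $a_r/b_r$ is nondecreasing. Hence $d_r\ge0$, and by (5.6) $d_r$ is nonincreasing, with $d_1=d_2=\delta$. Summing (5.4) from $r$ onwards gives
$$\frac{B_r(z)}{A_r(z)}=\frac{X_r^-(z)}{X_r^+(z)}\le\frac{b_r}{a_r},\qquad 0<z<1. \tag{5.8}$$

Next,
$$X_r^+-X_r^-=\frac{\delta z}{1-z}-\sum_{s<r}d_sz^s(1+V_s+V_{s+1})$$
has nonincreasing coefficients from degree $r$ on, so they lie in $[0,d_r]$. We have $1+2V_r=(1+4X_r^+X_r^-)^{1/2}$, and $x\mapsto(1+4x^2)^{1/2}$ has Lipschitz constant $2$. With (5.3) this gives
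$$|\nu_r(z)-\nu_r^0(z)|\le d_r,\qquad0\le z\le1. \tag{5.9}$$

*The runs on* $\mathbb Z$. Put
$$\hat A_r=A_r/A_r(1),\quad \hat B_r=B_r/B_r(1),\quad \hat a_r=\hat A_r[r],\quad \hat b_r=\hat B_r[r].$$
To the right of a suitable sign change, the runs at stage $r$ have independent lengths with generating functions $\hat A_r$ and $\hat B_r$ alternately. This is clear for $r=1$. At the next stage a positive run consists of a long positive run, followed by pairs of a negative run of length $r$ and an arbitrary positive run, up to the first long negative run. The new lengths are again independent, and their laws are given by (5.2).

Let $\ell_r^\pm$ have these laws and let $\mu_r^\pm\ge r$ be their means. Put
$$v_r=\nu_r(1)=\frac1{\mu_r^++\mu_r^-}\le\frac1{2r},\qquad \xi_r^+=v_rA_r(1),\qquad\xi_r^-=v_rB_r(1).$$
Then $\xi_r^\pm=\lim_NX_r^\pm[N]$, and these limits are nonincreasing in $r$ by (5.4). The preceding inequalities give
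$$\xi_r^+\xi_r^-=v_r^2,\qquad \xi_r^-\le v_r^0\le\xi_r^+\le\xi_r^-+d_r,\qquad \hat b_r=\frac{b_r\xi_r^+}{v_r}\ge v_r, \tag{5.10}$$
the last because $b_r\ge\xi_r^-$.

By the ergodic theorem, a negative run of length $\ell$ starts at a given site with probability $v_r\hat B_r[\ell]$, and similarly for positive runs. A site is therefore negative at stage $r$ with probability
$$m_r=v_r\mu_r^-=\xi_r^+\sum_\ell\ell B_r[\ell],$$
and $\pi(\rho,\delta)=m_{\rho+1}$. Logarithmic differentiation of (5.2) at $z=1$ gives
$$\mu^\pm_{r+1}=\frac{(1-a_rb_r)\mu_r^\pm\pm r(\hat b_r-\hat a_r)}{(1-\hat a_r)(1-\hat b_r)} .$$
Hence
$$m_r-m_{r+1}=\frac{rv_r(\hat b_r-\hat a_r)}{1-a_rb_r}\ge0, \tag{5.11}$$
where $\hat b_r\ge\hat a_r$ follows from (5.8) as $z\to1$.

Finally, differentiate $(1-z+\nu_r)\nu_r=(1-z)X_r^+\cdot(1-z)X_r^-$ at $z=1$. By Lemma 2, all coefficients of $(1-z)X_r^\pm$ beyond degree $r$ are nonpositive, so its derivative is at most $r\xi_r^\pm$. Thus $2\nu_r'(1)-1\le2rv_r\le1$, and
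$$w_r'(1)\le3. \tag{5.12}$$

### 5.3. *The fair coin and the exponent.*

Put $\widehat Q(t)=te^{-t}(\cosh E_1(t)-1)$, extended continuously to $t=0$.

LEMMA 3. *We have* $a_r^0\le1/(2r)$, $\ c/r\le v_r^0\le1/(4r)$ *and*
$$\sup_{t\ge0}\big|rw_r^0(e^{-t/r})-\widehat Q(t)\big|\le C/r .$$

PROOF. Let $H_r=2\operatorname{artanh}A_r^0$. By (5.2),
$$H_1=-\log(1-z),\qquad H_{r+1}=H_r-2\operatorname{artanh}(a_r^0z^r).$$
As $H_r$ has no terms of degree below $r$, it equals $\sum_{j\ge r}z^j/j$ minus the terms of degree at least $r$ in $\sum_{s<r}2\operatorname{artanh}(a_s^0z^s)$. Its leading coefficient is $2a_r^0$, so $a_r^0\le1/(2r)$. On $[0,1]$ the subtracted terms total at most
$$\sum_{s<r}\ \sum_{j\ge\max\{3,r/s\}}(2s)^{-j}\le C/r,$$
as is seen by splitting the sum at $s=\sqrt r$.

Comparison of the sum with an integral now shows that $H_r$ and $H_{r+1}$, evaluated at $e^{-t/r}$, both equal $E_1(t)+O(1/r)$, uniformly in $t>0$. Since $V_r^0=(\cosh H_r-1)/2$ and $t\cosh E_1(t)\le C(1+t)$, the last assertion follows.

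At $t=0$ it reads $r(v_r^0+v_{r+1}^0)=e^{-\gamma}/2+O(1/r)$. As $v_r^0$ is positive and nonincreasing, $v_r^0\ge c/r$. In the other direction,
$$v_r^0=\lim_{z\uparrow1}\frac{(1-z)e^{H_r(z)}}4\le\frac14\exp\Big(-\sum_{j<r}\frac1j\Big)\le\frac1{4r}.\qquad\square$$

Let $Q_r$ be the measure with mass $rw_r[N]$ at $N/r$. It is supported on $[3,\infty)$, and its first moment is at most $3$ by (5.12). By Lemma 3 and (5.9), its Laplace transform satisfies
$$\sup_{t\ge0}|\widehat Q_r(t)-\widehat Q(t)|\le C(r^{-1}+rd_r). \tag{5.13}$$
Taking $\delta=0$, the continuity theorem shows that $\widehat Q$ is the Laplace transform of a finite measure $Q$ on $[3,\infty)$.

Put $\Phi(s)=\int u^s\,dQ$. The expansion $E_1(t)=-\gamma-\log t+t-t^2/4+O(t^3)$ gives
$$\Phi(0)=e^{-\gamma}/2,\qquad\Phi(1)=1,\qquad\Phi(2)=2+e^\gamma-e^{-\gamma}/4 .$$
The function $\Phi$ is strictly convex and $\Phi'(1)\ge\log3>1$. Hence $\Phi(\sigma)=\sigma$ for exactly one $\sigma\in(0,1)$, and $\Phi'(\sigma)<1$. The formula
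$$\Phi(s)=\frac{s}{\Gamma(1-s)}\int_0^\infty\big(\widehat Q(0)-\widehat Q(t)\big)t^{-1-s}\,dt,\qquad0<s<1, \tag{5.14}$$
shows that $\Phi(1-\lambda)=1-\lambda$ is equivalent to (1.2). Thus $\lambda=1-\sigma$.

Log-convexity gives $\Phi(2)^{-\lambda}\le1-\lambda\le\Phi(0)^\lambda$. Therefore $1.270<-\lambda^{-1}\log(1-\lambda)<1.293$, and so $0.39<\lambda<0.42$.

Formula (5.14) also holds for $Q_r$. The two bracketed terms differ by at most $C\min\{t,\,r^{-1}+rd_r\}$, whence
$$\Big|\int u^\sigma dQ_r-\sigma\Big|\le C(r^{-1}+rd_r)^\lambda. \tag{5.15}$$

### 5.4. *Small bias.*

From now on $\delta>0$.

LEMMA 4. *There is an absolute* $\eta\in(0,1/2]$ *such that* $\delta N^\lambda\le\eta$ *implies*
$$c\delta N^\lambda\le Nd_N\le C\delta N^\lambda,\qquad c\delta N^\lambda\le\tfrac12-m_N\le C\delta N^\lambda,\qquad m_N-Nv_N\ge\tfrac18 .$$

PROOF. *Step* 1: *an almost conserved quantity.* Put $\varphi_j=j^\sigma$ and
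$$T_r(N)=\sum_{j>N}w_r[j]\varphi_j,\qquad e_r=\varphi_{r+1}-\varphi_r-T_r(r).$$
Since $T_r(r)=r^{\sigma-1}\int u^\sigma dQ_r$, (5.15) gives
$$|e_r|/\varphi_r\le Cr^{-1}\big(r^{-\lambda}+(rd_r)^\lambda\big). \tag{5.16}$$
For a sequence $u$ define
$$J_N=u_N\varphi_{N+1}-\sum_{r\le N}u_rT_r(N).$$
If $u$ satisfies (5.6) at $N$, subtraction gives $J_N-J_{N-1}=u_Ne_N$.

*Step* 2: *the weight of the past is less than one.* Let
$$\Theta_N=\sum_{r\le N}\frac{T_r(N)}{\varphi_r}=\sum_{r\le N}\frac1r\int_{u>N/r}u^\sigma\,dQ_r .$$
Consider any sequence of pairs $(N,\delta)$ with $N\to\infty$ and $\max_{r\le N}rd_r\to0$. Write $\Theta_N$ as an integral over $x\in(0,1]$ with $r=\lceil xN\rceil$. By (5.13), $Q_r\to Q$ weakly for each $x$. The bound on first moments makes $u^\sigma$ uniformly integrable and bounds the integrand by $3x^{\lambda-1}$. Dominated convergence gives
$$\Theta_N\to\int_0^1\frac1x\int_{u>1/x}u^\sigma\,dQ\,dx=\Phi'(\sigma)<1 .$$

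Fix $\theta\in(\Phi'(\sigma),1)$. Then $\Theta_N\le\theta$ whenever $N\ge N_1$ and $\max_{r\le N}rd_r$ is below some positive absolute constant. We take $N_1$ to be a multiple of $3$, and so large that the first term on the right of (5.16), summed over $r\ge N_1$, is at most $(1-\theta)/16$.

*Step* 3: *the upper bound for* $d_N$. Suppose that
$$\max_{N_1\le j\le N}\Theta_j\le\theta,\qquad\sum_{r=N_1}^N\frac{|e_r|}{\varphi_r}\le\frac{1-\theta}8. \tag{5.17}$$
Let $u\ge0$ satisfy (5.6) beyond $N_1$, and put $U_N=\max_{r\le N}u_r\varphi_r$. Since $J_{N_1}\le2U_{N_1}$, for $N_1<j\le N$ we have
$$u_j\varphi_j\le J_j+\theta U_N\le2U_{N_1}+\Big(\theta+\frac{1-\theta}8\Big)U_N .$$
It follows that
$$U_N\le3U_{N_1}/(1-\theta). \tag{5.18}$$
For $u=d$ this gives $Nd_N\le C_1\delta N^\lambda$, where $C_1=3N_1/(1-\theta)$. The same bound is trivial for $N\le N_1$.

If the bound holds below $N$, monotonicity of $d$ gives $rd_r\le2C_1\delta r^\lambda$ for all $r\le N$. Then
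$$\max_{r\le N}rd_r\le2C_1\eta,\qquad \sum_{r\le N}\frac{(rd_r)^\lambda}{r}\le C\eta^\lambda .$$
For small $\eta$ these imply (5.17). By induction, both the upper bound and (5.17) hold as long as $\delta N^\lambda\le\eta$.

*Step* 4: *the lower bound for* $d_N$. Let $G$ vanish below $N_1$, equal $1$ at $N_1$ and satisfy (5.6) beyond $N_1$. By (5.7), $G\ge0$. Its quantity $J_N$ equals $\varphi_{N_1}+\sum_{r=N_1}^NG_re_r$. By (5.17) and (5.18) this is at least $\varphi_{N_1}/2$. Hence $G_N\ge cN^{-\sigma}$ for $N\ge N_1$ in our range.

Let $\chi=d/b$ and $d^*=b_{N_1}(\chi_{N_1}-\chi_{N_1-1})$. The ratio $(d-d^*G)/b$ is positive and nondecreasing up to $N_1$, and so by (5.7) for all indices. Thus $d\ge d^*G$.

It remains to bound $d^*$. We have $\chi_2-\chi_1\ge\delta$, and (5.7) gives
$$\chi_{3r}-\chi_{3r-1}\ge a_rb_r^2(\chi_{3r-1}-\chi_r)\ge4^{-3r}(\chi_{3r-1}-\chi_r).$$
For $r\ge2$ the last bracket is at least $\chi_{3r-3}-\chi_{3r-4}$. Induction up to the fixed index $N_1$ yields $d^*\ge c\delta$. This proves the lower bound for $N\ge N_1$. For smaller $N$ use $d_N\ge d_{N_1}\ge d^*$.

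*Step* 5: *the bounds for* $m_N$. Decrease $\eta$ so that $d_r\le v_r^0/2$ for $r\le N$. By (5.3), (5.9), (5.10) and Lemma 3, we then have
$$b_r\le\frac1{2r},\qquad rv_r\ge c,\qquad \hat b_r=b_r(\xi_r^+/\xi_r^-)^{1/2}\le\frac34 .$$
Also $a_rb_r\le pq\le1/4$ and
$$v_r(\hat b_r-\hat a_r)=b_r\xi_r^+-a_r\xi_r^-\le b_rd_r .$$
As $m_1=(1-\delta)/2$, (5.11) gives $\frac12-m_N\le\delta/2+\sum_{r<N}d_r\le C\delta N^\lambda$.

In the other direction, (5.8) and (5.2) at $z=1$ give
$$1+2Nd_N\le\frac{a_N}{b_N}\le A_N(1)^2=\Big(\frac pq\prod_{r<N}\frac{1-\hat a_r}{1-\hat b_r}\Big)^2 .$$
Taking logarithms and using (5.11),
$$c\delta N^\lambda\le C\delta+8\sum_{r<N}(\hat b_r-\hat a_r)\le C\big(\tfrac12-m_N\big).$$
Finally $Nv_N\le\frac14+Nd_N$, so $m_N-Nv_N\ge\frac14-C\eta\ge\frac18$ for small $\eta$. □

### 5.5. *Proof of Theorem* 2.

Put $R_0=\max\{1,\lfloor(\eta/\delta)^{1/\lambda}\rfloor\}$, which lies between two constant multiples of $\delta^{-1/\lambda}$. Since $m_r$ is nonincreasing,
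$$m_r\le\tfrac12-c,\qquad r\ge R_0. \tag{5.19}$$
For $\delta\le\eta$ this follows from Lemma 4, and otherwise from $m_1=(1-\delta)/2$. Lemma 4 and (5.19) prove part (a).

*The lower bound in* (b). A given interval of $R_0+1$ sites is entirely negative at stage $R_0$ with probability $m_{R_0}-R_0v_{R_0}$. This is at least $1/8$ if $\delta\le\eta$. Otherwise $R_0=1$ and it equals $q^2\ge1/16$.

Define lengths and sets by
$$L_0=R_0+1,\quad L_{j+1}=3L_j-1,\qquad \mathcal C_0=[1,L_0],\quad\mathcal C_{j+1}=\mathcal C_j\cup(\mathcal C_j+2L_j-1).$$
If $\mathcal C_j$ is negative at stage $R_0$, then $[1,L_j]$ is negative at stages $L_j-1$ and $L_j$. This follows by induction on $j$. For the pass with run length $L_j-1$, the two negative intervals of length $L_j$ are long, and the gap of $L_j-1$ sites between them contains no long positive run. The gap is filled, and the resulting interval stays negative up to stage $L_{j+1}$.

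The set $\mathcal C_j$ consists of $2^j$ intervals of length $L_0$. Decreasing events are positively correlated under a product measure [Harris (1960)], so $m_{L_j}\ge16^{-2^j}$. Since $L_j\ge3^jR_0$, choosing the least $j$ with $L_j\ge r$ gives
$$m_r\ge c\exp\big(-C(r/R_0)^\kappa\big),\qquad r\ge1. \tag{5.20}$$

*Tails of the run lengths.* By Markov's inequality, at least half of the runs of either sign have length at most $2/v_r$. At most one run starts in $[1,r]$. By Lemma 1(c), an interval of length $\lceil3/v_r\rceil$ therefore contains a segment of order $r$ and prescribed sign with probability at least $rv_r/2$. Disjoint intervals are independent.

For positive segments we may compare with $\delta=0$ and use Lemma 3. This gives
$$\mathbf P\big([1,L]\text{ contains no positive segment of order }r\big)\le Ce^{-cL/r}. \tag{5.21}$$
If $rv_r\ge\tau$, the same holds for negative segments with constants depending on $\tau$.

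The probability that $[1,L]$ has the sign $\pm$ throughout at stage $r$ is
$$v_r\mathbf E(\ell_r^\pm-L+1)_+\ge rv_r\mathbf P(\ell_r^\pm\ge L+r).$$
On this event the interval contains no segment of the opposite sign, by Lemma 1(b). Hence, for an absolute $c_0>0$,
$$rv_r\,\mathbf E\,e^{c_0\ell_r^-/r}\le C,\qquad\text{and}\qquad\mathbf E(\ell_r^+)^2\le C_\tau r^2\ \text{ if }rv_r\ge\tau. \tag{5.22}$$

*The runs become sparse.* Fix $\tau>0$, and suppose $r\ge R_0$ and $rv_r>\tau$. By (5.19), $\mu_r^+-\mu_r^-=(1-2m_r)/v_r\ge cr$. With (5.22) this gives
$$\hat B_r(e^{-t/r})-\hat A_r(e^{-t/r})\ge ct-C_\tau t^2 .$$
Choose $t$ small. Then (5.8) yields $\hat b_r/\hat a_r\ge1+c_\tau$. By (5.10) and (5.11),
$$m_r-m_{r+1}\ge c_\tau rv_r\hat b_r\ge c_\tau rv_r^2\ge c_\tau/r .$$
These decrements sum to at most $1/2$. There is therefore an integer $R$ with
$$R_0\le R\le C_\tau R_0,\qquad Rv_R\le\tau. \tag{5.23}$$

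*The upper bound in* (b). Put
$$\Psi_r(\zeta)=\sum_\ell B_r[\ell]\exp\big(\zeta(\ell/R)^\kappa\big),\qquad \zeta>0.$$
By (5.2), $B_{r+1}\le\sum_{k\ge0}B_r(\alpha B_r)^k$ coefficientwise. By (5.1), $\Psi_{r+1}\le\sum_{k\ge0}a_r^k\Psi_r^{k+1}$, and hence
$$1/\Psi_{r+1}(\zeta)\ge1/\Psi_r(\zeta)-a_r. \tag{5.24}$$

To sum the $a_r$, note that (5.4) gives $a_r\le X_R^+[r]$ for $r\ge R$. By Jensen's inequality $\hat B_R(z)\ge z^{\mu_R^-}$, so
$$X_R^+(z)=\frac{V_R(z)}{B_R(z)}\le\frac{\xi_R^+z^{-\mu_R^-}}{1-z}.$$
Taking $z=1-1/(N+\mu_R^-)$ gives $\sum_{r=R}^Na_r\le z^{-N}X_R^+(z)\le4\xi_R^+(N+\mu_R^-)$. In particular,
$$\sum_{r=R}^{2^{j+1}R}a_r\le Z_j:=12\cdot2^j\,\xi_R^+\mu_R^- .$$

Let $\zeta_0=4$ and $\zeta_{j+1}=\zeta_j-2^{-(j+1)\kappa}\log4$. All $\zeta_j$ exceed $1$, because $\log4/(2^\kappa-1)<3$. We claim that
$$Z_j\Psi_{2^jR}(\zeta_j)\le\tfrac12,\qquad j\ge0 .$$
For $j=0$, Jensen's inequality and (5.22) bound the left side by
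$$12v_R\,\mathbf E\ell_R^-\ \mathbf Ee^{4(\ell_R^-/R)^\kappa}\le CRv_R\big(\mathbf Ee^{c_0\ell_R^-/(4R)}\big)^2\le C(Rv_R)^{1/2}\le C\tau^{1/2},$$
with $C$ independent of $\tau$. We now fix $\tau$ so that this is at most $1/2$.

If the claim holds for $j$, then (5.24) gives $\Psi_r(\zeta_j)\le1/Z_j$ for $2^jR\le r\le2^{j+1}R$. At $r=2^{j+1}R$ only lengths $\ell\ge r$ occur, so replacing $\zeta_j$ by $\zeta_{j+1}$ gains a factor $1/4$. This proves the claim for $j+1$.

It follows that
$$\xi_R^+\Psi_r(1)\le1/R,\qquad r\ge R. \tag{5.25}$$
Since $\xi_r^+\le\xi_R^+$,
$$m_r\le\sup_{\ell\ge r}\frac\ell R\,e^{-(\ell/R)^\kappa}\le C\exp\big(-\tfrac12(r/R)^\kappa\big). \tag{5.26}$$
The final bound is trivial for $r<R$. As $R$ is of order $\delta^{-1/\lambda}$ by (5.23), the theorem is proved. □

### 5.6. *Proof of Theorem* 3.

We first localize (5.26). Let $r\ge R$. By (5.25) and $\xi_R^+\ge v_R^0\ge c/R$, we have $B_r[\ell]\le Ce^{-(\ell/R)^\kappa}$. Also $B_r[\ell]\le X_r^-[\ell]\le b_r$. The geometric mean of the two bounds gives
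$$m_r\le\sum_\ell\ell B_r[\ell]\le CR^2b_r^{1/2}.$$
With (5.20), this implies $b_r^2\ge cR^{-8}\exp(-C(r/R)^\kappa)$.

By Lemma 1(d), applied with flanks of length $r$, the probability that $[1,L]$ contains no positive segment of order $r$ is at most $B_r[L+2r]/b_r^2$. For $L=K_0r$, with a large absolute integer $K_0$, this is at most $CR^8e^{-(r/R)^\kappa}$.

Let $I_i=[i-K_0r,\,i+K_0r]$. Let $\mathcal E_i$ be the event that $I_i$ contains a positive segment of order $r$ on each side of $i$, and contains no negative segment of order $r$ covering $i$. This event is increasing, depends only on the signs in $I_i$, and satisfies
$$\mathbf P(\mathcal E_i^c)\le CR^8\exp\big(-\tfrac12(r/R)^\kappa\big). \tag{5.27}$$
If $I_i\subset[1,n]$, then by Lemma 1(b) and (c) it forces site $i$ to be positive at stage $r$, whatever the signs outside $I_i$.

Take $\delta=\Delta_n$ and $r=\lceil K_1n\Delta_n\rceil$. Since $n\Delta_n=\Delta_n^{-1/\lambda}(\log n)^{1/\kappa}$, the bound (5.27) is at most $n^{-2}$ for large $K_1$ and $n$. For a suitable $K_2$, each of the events $\{\varepsilon_j>-K_2\Delta_n\}$ and $\{\varepsilon_j<K_2\Delta_n\}$ has probability at least $(1+\Delta_n)/2$. With probability at least $1-2/n$, therefore, $\mathcal E_i$ holds for both resulting sign sequences and every $i$ with $I_i\subset[1,n]$. We work on this event, which does not depend on $\rho$ or on any changes made to the observations.

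Call $i$ *good* if $I_i\subset[1,n]$ and no observation in $I_i$ has been changed. Threshold at $\min_{j\in I_i}f(t_j)-K_2\Delta_n$ and at $\max_{j\in I_i}f(t_j)+K_2\Delta_n$. The Lipschitz condition then gives
$$|S_{r-1}Y(i)-f(t_i)|\le K_3\Delta_n\qquad\text{for all good }i. \tag{5.28}$$
A run longer than $\rho$ keeps its sign in all passes up to $M_\rho$. So if $\rho\ge r$ and $W$ is a window of $\rho+1$ good sites, then
$$\min_{j\in W}f(t_j)-K_3\Delta_n\le S_\rho Y(i)\le\max_{j\in W}f(t_j)+K_3\Delta_n,\qquad i\in W. \tag{5.29}$$

Choose $K$ so large that $\rho\ge Kn\Delta_n$ implies $K_0r\le\rho/4$. Part (b) follows from (5.29) with the windows $[i-\rho,i]$ and $[i,i+\rho]$.

In (a) and (c), every maximal interval of good sites has at least $\rho+1$ points, and every maximal interval of other sites has at most $\rho$. At good sites, (5.29) bounds the error by a multiple of $\rho/n$. On any other interval, $S_\rho Y$ lies between the least and the greatest of its values at the adjacent good sites, since otherwise some level set would have a run of length at most $\rho$. Increasing $K$ proves (a) and (c). □

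### 5.7. *Proof of Theorem* 4.

Write $\rho=\rho_n$, $h=\rho/n$ and $g=S_\rho Y$. As $f$ is Lipschitz, $h/\Delta_n\to\infty$, and we may work on the event of Section 5.6.

Suppose $g(i-1)<g(i)=x$. All runs at the level $x$ are longer than $\rho$. Hence $i-1$ and $i$ are good, and
$$g(i-\rho)<x\le g(i+\rho).$$
By Lemma 1(a), $S_{r-1}Y(i-1)<x\le S_{r-1}Y(i)$. Therefore $x=f(t_i)+O(\Delta_n)$ by (5.28).

Assume that $t_i$ lies in a piece on which $f$ decreases. For large $n$, this piece contains $[t_i,t_i+3h]$ or $[t_i-3h,t_i]$. In the first case, (5.29) on $[i+\rho,i+2\rho]$ gives
$$x\le g(i+\rho)\le f(t_i)-\omega(h)+K_3\Delta_n .$$
In the second, (5.29) on $[i-2\rho,i-\rho]$ gives
$$x>g(i-\rho)\ge f(t_i)+\omega(h)-K_3\Delta_n .$$
Both contradict $\omega(h)/\Delta_n\to\infty$.

Thus $g$ never steps up at a site in a decreasing piece. By symmetry it never steps down at a site in an increasing piece. By Theorem 3(a) it is nonconstant on each piece for large $n$. It therefore has exactly $k$ local extremes. The $j$th lies between the last step before $nt_j^e$ and the first step after it, and so contains $\lfloor nt_j^e\rfloor$. □

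### 5.8. *Proof of Theorem* 5.

Suppose first that $\rho\ge n\Delta_n$. Put $g=S_\rho Y$ and $i=\lfloor3n/4\rfloor$. The run of $\{g\ge g(i)\}$ through $i$ contains a site $j$ with $|j-i|\ge\rho/2$. Then $g(j)\ge g(i)$, whereas
$$f(t_i)-f(t_j)\ge\min\{\rho/(2n),\,1/4\}-2/n .$$
For large $n$ the error at $i$ or at $j$ is at least $\Delta_n/5$.

Now let $\rho<n\Delta_n$ and $r=\rho+1$. Put $\delta=c_1\Delta_n$ and choose $x$ with $\mathbf P(\varepsilon_1>x)=(1+\delta)/2$. Then $x\le-c_2\Delta_n$ for some $c_2>0$. As $f$ vanishes on $[0,1/2]$, the signs at the level $x$ on $[1,n/2]$ are independent with bias $\delta$. If $c_1$ is small enough, (5.20) gives $m_r\ge cn^{-1/10}$ for all these $r$.

Let $L=\lceil r(\log n)^2\rceil$. By (5.21), the probability that a site of the process on $\mathbb Z$ lies in a negative run extending more than $L$ sites from it is at most $Ce^{-c(\log n)^2}$. By Lemma 1(c), an interval of length $2L+1$ therefore contains a negative segment of order $r$ with probability at least $cn^{-1/10}$ for large $n$.

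Since $\lambda/(1+\lambda)>1/4$, for large $n$ the range $[1,n/2]$ contains at least $n^{1/4}$ disjoint intervals of this length. One of them contains a negative segment, except with probability $\exp(-cn^{3/20})$. By Lemma 1(b), $S_\rho Y\le x\le-c_2\Delta_n$ on that segment, where $f=0$. A union bound over $\rho$ completes the proof. □
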